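# DEES Revisited: An Elementary Convergence Proof for Gradient-Consistent Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-Enabled Extremum Seeking (DEES) minimizes an unknown convex cost on a compact convex set, with stored measurements in place of a dither. We give a short proof of the convergence theorem of Poveda, Vamvoudakis and Benosman, using only a scalar differential inequality and the Arzelà–Ascoli theorem. The theorem needs a hypothesis that its original proof leaves implicit: the gradient fitted to the data must approach the true gradient as the basis grows. Without this hypothesis the printed statement is false, even for monomials and a projected gradient flow. With it, we prove the full conclusion. For a nonconstant cost, the hypothesis is also necessary if the conclusion is to hold for all admissible optimization dynamics. When the approximation error is small relative to the conditioning of the data, as the original proof presumes, no time-scale separation is needed.

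**Keywords:** Extremum seeking, concurrent learning, robustness.

## 1. INTRODUCTION

A controller that has stored past measurements can use them instead of continually probing its plant. Guarantees for such a controller should make clear which properties of the stored data are responsible for convergence.

In extremum seeking (ES), the classical guarantees concern dithered systems and rest on averaging and singular perturbations; see Krstić and Wang (2000) and Tan et al. (2006). Building on the concurrent learning of Chowdhary and Johnson (2010), Poveda et al. (2019a) introduced the dither-free DEES algorithms. Their Theorem 7 asserts practical convergence for a general class of continuous optimization dynamics. Its proof, with the supporting lemma, invokes a singular perturbation theorem (Wang et al., 2012, Thm. 1), a result on Ω-limit sets, and a robustness theorem (Goebel et al., 2012, Cor. 7.7 and Thm. 7.21). That proof is our point of comparison; we have not examined the proofs of the multi-agent extensions in Poveda et al. (2019b, 2021). Among related results, Ochoa et al. (2024) prove input-to-state stability of concurrent learning with momentum, and Cothren et al. (2021) obtain error bounds for a particular gradient flow with a learned, strongly convex cost.

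In this paper we prove the convergence theorem without those three results. The weight error obeys a linear equation that contracts however the optimizer moves. The optimizer lives in a compact set, so it is near the minimizers whenever its gradient input has been accurate over the preceding time window of a fixed length. The loop can therefore be analyzed as a cascade. Both ingredients are classical. The first is the basic estimate of concurrent learning, also used by Poveda et al. (2019a). The second is the compactness argument behind robustness of asymptotic stability (Goebel et al., 2012, Ch. 6–7), used here in the spirit of Sontag (2003). We prove both in full.

We do not prove the statement exactly as printed, because it fails when the data become too ill-conditioned as the basis grows. Such effects are familiar in approximation theory (Platte et al., 2011), and dimension-dependent constants in adaptive estimation are noted by Paruchuri et al. (2020). We identify the missing condition, gradient consistency, and prove the theorem under it (Theorem 8). For a nonconstant cost, no weaker condition on the basis and data suffices for the whole class of optimization dynamics (Proposition 11).

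Section 2 fixes notation. Section 3 contains the proof and the necessity result, Section 4 treats polynomial regressors and gives the counterexample, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATION

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$, and $\mathbb B$ for the closed unit ball. We set $a_+=\max\{a,0\}$ and $\|h\|=\max_{x\in K}|h(x)|$, where $K$ is the feasible set below.

A solution of $\dot z=F(z)$, $z\in C$, is an absolutely continuous function on an interval starting at $0$ that stays in $C$ and satisfies the equation almost everywhere. Solutions need not be unique. A solution is *complete* if its domain is $[0,\infty)$, and statements about $z(t)$ refer to times in its domain. A compact set $\mathcal M$ is *uniformly globally asymptotically stable* (UGAS) if all solutions satisfy $|z(t)|_{\mathcal M}\le\beta(|z(0)|_{\mathcal M},t)$ for some $\beta\in\mathcal{KL}$.

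## 3. DATA-ENABLED EXTREMUM SEEKING

The task is to minimize $f$ over $K\subset\mathbb R^n$ using only values of $f$.

**Assumption 1.** The set $K$ is nonempty, compact and convex, and $f$ is convex and $C^1$ on a neighborhood of $K$. □

The set $\mathcal A$ of minimizers is then nonempty, compact and convex.

### 3.1 Feedback Structure

For each dimension $p$ we are given:

- a regressor $\phi$ with values in $\mathbb R^p$, of class $C^1$ near $K$, with Jacobian $\nabla\phi$;
- a compact set $\mathbb W$ of ideal weights, a weight $w^*\in\mathbb W$, and the residual $r:=f-\phi^\top w^*$;
- recorded points $x_1,\dots,x_{\bar k}\in K$.

Dependence on $p$ is usually left out of the notation. Let $m(x):=(1+|\phi(x)|^2)^{-2}$, and let $x_0:=x$ denote the current point. With gains $\alpha,\varepsilon>0$ and optimizer state $z=(x,s)$, the DEES algorithm is

$$\dot{\hat w}=-\alpha\sum_{k=0}^{\bar k}m(x_k)\phi(x_k)\big(\phi(x_k)^\top\hat w-f(x_k)\big),\tag{1a}$$

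$$\dot z=\varepsilon F_z\big(\nabla\phi(x)^\top\hat w,\,z\big),\qquad z\in C_z.\tag{1b}$$

The optimizer $(F_z,C_z)$ does not depend on $p$. The requirements on it concern the system

$$\dot z=F_z(\nabla f(x)+d(t),z),\qquad z\in C_z,\tag{2}$$

and are those of Poveda et al. (2019a, Assumption 6).

**Assumption 2.**

(a) $F_z$ is continuous.

(b) $C_z=K\times S$ with $S$ compact.

(c) For $d=0$, the set $\mathcal A\times\mathcal S$ is UGAS for some nonempty compact $\mathcal S\subset S$.

(d) For some $\delta_0>0$ and every measurable $d$ bounded by $\delta_0$, system (2) has a complete solution from every point of $C_z$. □

The conclusion to be proved is the following.

> **(C)** For all $\Delta>\nu>0$ there is $p^*$ such that for each $p>p^*$ there is $\varepsilon^*>0$ with this property. For each $\varepsilon\in(0,\varepsilon^*)$ there is $T$ such that every solution of (1) with $|\hat w(0)|_{\mathbb W}\le\Delta$ satisfies $x(t)\in\mathcal A+\nu\mathbb B$ for all $t\ge T$.

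### 3.2 Learning from Recorded Data

**Definition 3.** The data are *sufficiently rich* if the least eigenvalue $\lambda$ of $\sum_{k=1}^{\bar k}m(x_k)\phi(x_k)\phi(x_k)^\top$ is positive. □

Richness forces $\bar k\ge p$, so the data must be allowed to vary with $p$. Define

$$P(x):=\sum_{k=0}^{\bar k}m(x_k)\phi(x_k)\phi(x_k)^\top\succeq\lambda I,\qquad \rho(x):=\sum_{k=0}^{\bar k}m(x_k)\phi(x_k)r(x_k).$$

In terms of $\tilde w:=\hat w-w^*$, equation (1a) reads

$$\dot{\tilde w}=-\alpha P(x)\tilde w+\alpha\rho(x).\tag{3}$$

For rich data and frozen $x$, its equilibrium is $v(x):=P(x)^{-1}\rho(x)$, a $C^1$ function of $x$. The vector $w^*+v(x)$ is the weighted least-squares fit to the recorded and current measurements. The gradient of this fit at $x$ is

$$g(x):=\nabla\phi(x)^\top(w^*+v(x)).$$

With $L:=\|\nabla\phi\|$, set

$$\gamma_p:=\|g-\nabla f\|,\qquad \eta_p:=\frac{L\|\rho\|}{\lambda}+\|\nabla r\|.$$

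Since $g-\nabla f=\nabla\phi^\top v-\nabla r$, we have $\gamma_p\le\eta_p$.

**Definition 4.** The data are *gradient-consistent* if $\gamma_p\to0$ as $p\to\infty$. □

**Remark 5.** Poveda et al. (2019a) state (C) assuming richness and $\|r\|,\|\nabla r\|\to0$. Their proof makes $\rho$ and $\nabla r$ small by increasing $p$, while treating the unperturbed system, and hence $\lambda$ and $L$, as fixed. See Step 2 of their Lemma 5 and the last step of their Theorem 7. Under that convention $\eta_p\to0$, which is case (a) of Theorem 8 below. □

**Lemma 6.** Let the data be sufficiently rich and let $x(\cdot)$ be any continuous path in $K$. If $\dot y=-\alpha P(x(t))y+b(t)$ with $|b(t)|\le c$, then

$$|y(t)|\le|y(0)|e^{-\alpha\lambda t}+\frac{c}{\alpha\lambda}.\qquad\square$$

*Proof:* Wherever $y\ne0$, we have $\frac{d}{dt}|y|\le-\alpha\lambda|y|+c$. Hence $e^{\alpha\lambda t}\big(|y|-c/(\alpha\lambda)\big)$ is nonincreasing wherever it is positive, so it never exceeds $|y(0)|$. ■

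### 3.3 Robustness of the Optimization Dynamics

**Lemma 7.** Under Assumptions 1 and 2(a)–(c), for each $\nu>0$ there are $\tau,\delta>0$ such that every solution of (2) on $[0,\tau]$ with $|d|\le\delta$ satisfies $|x(\tau)|_{\mathcal A}\le\nu$. □

*Proof:* By UGAS and compactness of $C_z$, there is $\tau>0$ such that $|x(\tau)|_{\mathcal A}\le\nu/2$ for all solutions with $d=0$. If no $\delta$ works for this $\tau$, there are solutions $z^j$ on $[0,\tau]$ with $|d^j|\le1/j$ and $|x^j(\tau)|_{\mathcal A}>\nu$.

The map $F_z$ is bounded and uniformly continuous on the compact set $(\nabla f(K)+\mathbb B)\times C_z$. The $z^j$ thus share a Lipschitz constant, and by the Arzelà–Ascoli theorem a subsequence converges uniformly to some $z:[0,\tau]\to C_z$. Passing to the limit in

$$z^j(t)=z^j(0)+\int_0^tF_z\big(\nabla f(x^j)+d^j,z^j\big)\,d\theta$$

shows that $z$ solves (2) with $d=0$. But $|x(\tau)|_{\mathcal A}\ge\nu$, a contradiction. ■

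### 3.4 Main Result

**Theorem 8.** Let Assumptions 1 and 2(a)–(c) hold, and let the data be sufficiently rich for each $p$.

(a) If $\eta_p\to0$, then (C) holds with $\varepsilon^*=\infty$.

(b) If only $\gamma_p\to0$, then (C) holds. □

*Proof:* Fix $\Delta>\nu>0$ and take $\tau,\delta$ from Lemma 7. These do not depend on $p$. Along a solution of (1), define the gradient error

$$d(t):=\nabla\phi(x)^\top\hat w-\nabla f(x)=\nabla\phi(x)^\top\tilde w-\nabla r(x).$$

It suffices to find a time $t_1$, common to all solutions under consideration, after which $|d|\le\delta$. Indeed, let $t\ge T:=t_1+\tau/\varepsilon$. After shifting and rescaling time, the restriction of $z$ to $[t-\tau/\varepsilon,t]$ solves (2) on $[0,\tau]$ with $|d|\le\delta$. Lemma 7 then gives $|x(t)|_{\mathcal A}\le\nu$.

(a) We have $|\tilde w(0)|\le R:=\Delta+\operatorname{diam}\mathbb W$. Lemma 6 applied to (3) gives, for every $\varepsilon>0$,

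$$|\tilde w(t)|\le Re^{-\alpha\lambda t}+\|\rho\|/\lambda,\qquad\text{so}\qquad|d(t)|\le LRe^{-\alpha\lambda t}+\eta_p.\tag{4}$$

Thus $t_1$ exists whenever $\eta_p<\delta$, which holds for all large $p$.

(b) By (4), $\hat w$ stays in a compact set independent of $\varepsilon$. Hence (1b) gives $|\frac{d}{dt}v(x(t))|\le\varepsilon M$, with $M$ independent of $\varepsilon$ and of the solution. As is usual for slowly varying systems (Khalil, 2002, Ch. 9), put $y:=\tilde w-v(x)$. Then $\dot y=-\alpha P(x)y-\frac{d}{dt}v(x)$, and Lemma 6 gives

$$\big|\nabla\phi(x)^\top\hat w-g(x)\big|\le L|y|\le L(R+\|v\|)e^{-\alpha\lambda t}+\frac{\varepsilon LM}{\alpha\lambda}.\tag{5}$$

So $|d(t)|$ is at most $\gamma_p$ plus the right side of (5). Choose $p^*$ so that $\gamma_p<\delta$ for $p>p^*$, and then $\varepsilon^*$ so that $\gamma_p+\varepsilon^*LM/(\alpha\lambda)<\delta$. Again $t_1$ exists. ■

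**Remark 9.** The proof also applies to a single regressor. Accuracy $\nu$ is reached for every $\varepsilon$ if $\eta_p<\delta$, and for small $\varepsilon$ if $\gamma_p<\delta$. If $r=0$, as in the numerical example of Poveda et al. (2019a), every complete solution has $|x(t)|_{\mathcal A}\to0$, whatever the gains. □

**Remark 10.** Assumption 2 does not prevent a large initial gradient error from stopping a solution at the boundary of $C_z$. This is why (C) is read on the domain of the solution. Item (d) excludes stopping after the transient. Applied to constant $d$, it places $F_z(\nabla f(x)+d,z)$ in the Bouligand tangent cone of $C_z$ whenever $|d|\le\delta_0$. By Nagumo's theorem (Aubin, 1991, Ch. 1), a continuous vector field that is tangent to a closed set near one of its points has a local solution in the set from that point. Taking $\delta<\delta_0$ and using the bound (4), every maximal solution that reaches time $t_1$ is therefore complete. □

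### 3.5 Necessity of Gradient Consistency

The convergence proof is finished. We now show that its hypothesis gives nothing away. If $\mathcal A=K$, then (C) is trivial.

**Proposition 11.** Let Assumption 1 hold with $\mathcal A\ne K$, and let the data be sufficiently rich for each $p$. If $\gamma_p\not\to0$, then (C) fails for some optimizer satisfying all of Assumption 2. □

*Proof:* *Step 1: The optimizer.* Choose $c\in(0,1)$ such that, for infinitely many $p$, some $\xi_p\in K$ has $|g(\xi_p)-\nabla f(\xi_p)|>c$. Fix $x^*\in\mathcal A$ and $\bar x\in K\setminus\mathcal A$, and put $\nu:=|\bar x|_{\mathcal A}/2$. Take a continuous function $a\ge0$, vanishing outside $(1,2)$, with

$$\exp\Big(-\tfrac12\int_1^2a(s)\,ds\Big)\operatorname{diam}K<\nu.$$

On $C_z=K\times[0,3]$, let $F_z(u,z)$ be the right side of

$$\dot x=a(s)(\bar x-x)+(1-s)_+(x^*-x),$$

$$\dot s=-\min\Big\{s,\ \sqrt{|s-2|}+\big(c-|u-\nabla f(x)|\big)_+\Big\}.$$

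Items (a) and (b) of Assumption 2 are clear. For any input, $-s\le\dot s\le0$, and $x$ stays in the convex hull of $x(0),\bar x,x^*$. Carathéodory solutions therefore remain in $C_z$ and extend to $[0,\infty)$, which gives (d). For $u=\nabla f(x)$ we have $\dot s\le-cs/3$. Once $s\le1/2$, the distance $|x|_{\mathcal A}$ decays at exponential rate at least $1/2$, because $\mathcal A$ is convex. Since $C_z$ is compact, (c) holds with $\mathcal S=\{0\}$.

*Step 2: Arbitrarily late excursions.* Fix one of the above $p$ and start (1) at $(\hat w,x,s)=(w^*,\xi_p,3)$. While $s\ge2$, we have $x=\xi_p$, and $\tilde w$ approaches $v(\xi_p)$ along a trajectory independent of $\varepsilon$. In this phase $|d|>c$ after some time $t_1>0$ independent of $\varepsilon$.

Let $\varepsilon<1/(3t_1)$. Since $\varepsilon\sqrt{s-2}\le-\dot s\le3\varepsilon$ for $s\in[2,3]$, the state $s$ reaches $2$ at a finite time later than $t_1$. It may rest there until any chosen time $t_2$. It may then leave along $s=2-\varepsilon^2(t-t_2)^2/4$, because $|d|>c$ persists for a short time by continuity.

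Continue this solution. For $s\in[1,2]$ we have $\varepsilon\sqrt{2-s}\le-\dot s\le2\varepsilon$, so $s$ reaches $1$. By then $|x-\bar x|$ has been multiplied by

$$\exp\Big(-\varepsilon\int a(s(t))\,dt\Big)\le\exp\Big(-\tfrac12\int_1^2a(s)\,ds\Big).$$

At that moment $|x-\bar x|<\nu$, so $|x|_{\mathcal A}>\nu$. Since $t_2$ is arbitrarily large, no $T$ exists. ■

## 4. APPLICATION: POLYNOMIAL REGRESSORS ON AN INTERVAL

Let $K=[-1,1]$ and $\phi(x)=(1,x,\dots,x^{p-1})^\top$, and record $p\ge2$ distinct points. Such data are always sufficiently rich. Let $\ell_1,\dots,\ell_p$ be their Lagrange polynomials.

Suppose first that the points are equally spaced from $-1$ to $1$, and that $f$ satisfies Assumption 1 and is entire. The absolute values of the coefficients of $\ell_k$ sum to at most $(p-1)^{p-1}/((k-1)!\,(p-k)!)$. Summing over $k$ gives $|w|\le(2e)^p\max_{k\ge1}|\phi(x_k)^\top w|$ for all $w$. Consequently

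$$\lambda\ge(1+p)^{-2}(2e)^{-2p},$$

while $L\le p^2$ and $\|\rho\|\le(p+1)\|r\|$. With $w^*$ the Taylor coefficients of $f$ at $0$, both $\|r\|$ and $\|r'\|$ decay faster than any geometric sequence. Hence $\eta_p\to0$, and Theorem 8(a) applies to every optimizer satisfying Assumption 2.

Richness alone is not enough, even for the projected gradient dynamics used by Poveda et al. (2019a):

$$F_z(u,x)=-x+\mathrm P_K(x-u),\tag{6}$$

where $\mathrm P_K$ is the projection onto $K$.

**Proposition 12.** Let $f(x)=-x+\frac12(x+\frac12)_+^2$, so that $\mathcal A=\{1/2\}$. Use (6), and record any $p$ distinct points of $[-1,-1/2]$. Then Assumptions 1 and 2 hold, and $w^*$ can be chosen so that $\|r\|,\|r'\|\to0$. Nevertheless, for every $p\ge18$, every $\alpha>0$ and all sufficiently small $\varepsilon$, the solution from $(\hat w,x)=(w^*,-1)$ is complete and satisfies $x(t)<0$ for all $t$. In particular, (C) fails. □

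*Proof:* *Step 1: The hypotheses.* The function $f$ is convex and $C^1$. The field (6) leaves $K$ invariant for every input. For $u=f'(x)$ it equals $\min\{1,\frac12-x\}$, so $\{1/2\}$ is UGAS. Approximating $f'$ uniformly by polynomials and integrating gives $w^*$. Completeness follows from invariance of $K$ and (4).

*Step 2: The fitted gradient at $0$ has the wrong sign.* Take the current point $x_0=0$, write $m_k=m(x_k)$, and define

$$h(\xi):=\phi(\xi)^\top(w^*+v(0))+\xi,$$

a polynomial of degree less than $p$. The fitting error is $h(x_k)$ at a recorded point and $h(0)-\frac18$ at $0$. The right side of (1a) vanishes at this fit. Taking its inner product with the coefficient vector of $\ell_k$ gives

$$h(x_k)=\kappa\frac{m_0}{m_k}\ell_k(0),\qquad\kappa:=\tfrac18-h(0).$$

By Lagrange interpolation, $h(0)=\kappa Q$, where $Q:=\sum_{k=1}^p(m_0/m_k)\ell_k(0)^2$. We have $m_0=1/4\ge m_k$, and $\ell_k(0)\ge1$ for the rightmost recorded point. Hence $Q\ge1$, so $\kappa=1/(8(1+Q))>0$ and $h(0)\ge1/16$. Moreover, $\ell_k'(0)/\ell_k(0)=\sum_{j\ge1,\,j\ne k}|x_j|^{-1}\ge p-1$. Therefore

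$$h'(0)=\kappa\sum_{k=1}^p\frac{m_0}{m_k}\ell_k(0)\ell_k'(0)\ge(p-1)h(0)\ge\frac{p-1}{16}.$$

For $p\ge18$ this gives $g(0)=h'(0)-1\ge1/16$, whereas $f'(0)=-1/2$.

*Step 3: The point $0$ is a barrier.* Estimate (5) requires no condition on $\gamma_p$. It gives a time $t_1$ such that $|\nabla\phi(x)^\top\hat w-g(x)|<1/16$ for all $t\ge t_1$ and all small $\varepsilon$. Require also $2\varepsilon t_1<1$. Since $|\dot x|\le2\varepsilon$, we have $x<0$ on $[0,t_1]$. At a first later time with $x=0$, the estimated gradient would be positive, so (6) would give $\dot x<0$. This is impossible for a trajectory arriving from the left. ■

## 5. CONCLUSION

For rich, gradient-consistent data, practical convergence of DEES follows from one linear estimate and one compactness argument on a finite time window. For a nonconstant cost and rich data, gradient consistency is exactly the condition under which the conclusion holds for all admissible optimization dynamics. Under the stronger condition $\eta_p\to0$, the conclusion holds for every value of the optimizer gain.

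## REFERENCES

Aubin, J.-P. (1991). *Viability Theory*. Birkhäuser.

Chowdhary, G. and Johnson, E. (2010). Concurrent learning for convergence in adaptive control without persistency of excitation. *49th IEEE Conference on Decision and Control*, 3674–3679.

Cothren, L., Bianchin, G., and Dall'Anese, E. (2021). Data-enabled gradient flow as feedback controller: Regulation of linear dynamical systems to minimizers of unknown functions. arXiv:2112.01652.

Goebel, R., Sanfelice, R.G., and Teel, A.R. (2012). *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press.

Khalil, H.K. (2002). *Nonlinear Systems*, 3rd ed. Prentice Hall.

Krstić, M. and Wang, H.H. (2000). Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36(4), 595–601.

Ochoa, D.E., Javed, M.U., Chen, X., and Poveda, J.I. (2024). Decentralized concurrent learning with coordinated momentum and restart. arXiv:2406.14802.

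Paruchuri, S.T., Guo, J., and Kurdila, A. (2020). Sufficient conditions for parameter convergence over embedded manifolds using kernel techniques. arXiv:2009.02866.

Platte, R.B., Trefethen, L.N., and Kuijlaars, A.B.J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Review*, 53(2), 308–318.

Poveda, J.I., Vamvoudakis, K., and Benosman, M. (2019a). DEES: A class of data-enabled robust feedback algorithms for real-time optimization. *IFAC NOLCOS*. MERL TR2019-095.

Poveda, J.I., Vamvoudakis, K., and Benosman, M. (2019b). CODES: Cooperative data-enabled extremum seeking for multi-agent systems. *IEEE Conference on Decision and Control*, 2988–2993.

Poveda, J.I., Benosman, M., and Vamvoudakis, K. (2021). Data-enabled extremum seeking: A cooperative concurrent learning-based approach. *International Journal of Adaptive Control and Signal Processing*, 35(7), 1256–1284.

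Sontag, E.D. (2003). A remark on the converging-input converging-state property. *IEEE Transactions on Automatic Control*, 48(2), 313–314.

Tan, Y., Nešić, D., and Mareels, I. (2006). On non-local stability properties of extremum seeking control. *Automatica*, 42(6), 889–903.

Wang, W., Teel, A.R., and Nešić, D. (2012). Analysis for a class of singularly perturbed hybrid systems via averaging. *Automatica*, 48, 1057–1068.
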